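# On the Unidentifiable Space of a Three-Node Bayesian Network with Random Dirichlet Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We measure the set of parameters that explain the same $m\times n$ table in the network $Y_1\to Y_2\to Y_3$, where $Y_2$ is hidden and has $r$ states. The distributions of $Y_1$ and $Y_3$ given $Y_2$ are drawn from symmetric Dirichlet laws with a fixed parameter $\alpha$, the hidden states have comparable probabilities, and $r\le m\le n=O(m)$. The following hold with probability as close to one as desired. Up to relabelling, the set has total variation radius of order $(r/m)^{1/\alpha}$, uniformly in $r$. All hidden states are determined with vanishing relative error exactly when $m\gg r^{1+\alpha}$. For large $r$ the topology changes at $m$ of order $r^{1+\alpha}/(\log r)^\alpha$. Below this size, paths of constant likelihood join the generating parameter to all its even relabellings. Above it, the set splits into $r!$ separate copies.

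## 1 Introduction

When the middle node of $Y_1\to Y_2\to Y_3$ is never observed, many joint distributions fit the data equally well. Settimi and Smith (1998) showed that at a regular table they form a space of dimension $r(r-1)$, however many states the observed variables have, and that this space reaches the boundary of the parameter space. They concluded that inference about $Y_2$ remains sensitive to the prior, especially to its tails. They also suggested order restrictions as a remedy for aliasing.

The dimension of a ridge in the likelihood does not say how much the explanations along it differ. Nor does it say whether the relabelled copies of an explanation lie on different ridges. We answer both questions for networks with Dirichlet distributed conditional probabilities, allowing the number of hidden states to grow with the table.

Mond, Smith and van Straten (2003) identified the unidentifiable space with a space of simplices nested between two polytopes, and described its topology for three hidden states. Conditions for it to be a single point up to relabelling are given by Donoho and Stodden (2003), Huang, Sidiropoulos and Swami (2014), and Krone and Kubjas (2019). They require zero probabilities, which a Dirichlet draw never has. Error bounds in related models (Yurochkin et al. 2019, Javadi and Montanari 2020, Chen et al. 2021) concern estimators that select one explanation by a geometric or distributional criterion. Our upper bound holds for every explanation, and becomes informative once both sides of the table are a large multiple of $r$. We know of no earlier determination of this radius, or of the two thresholds below.

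For uniform Dirichlet distributions, hidden states of comparable probability, $n=O(m)$ and large $r$, the picture is as follows.

| Size of the table | Joint distribution | Individual states | Aliases |
|---|---|---|---|
| $m=O(r)$ | not determined | not all determined | even ones joined |
| $r\ll m\ll r^2/\log r$ | determined | not all determined | even ones joined |
| $r^2/\log r\ll m=O(r^2)$ | determined | not all determined | separated |
| $m\gg r^2$ | determined | all determined | separated |

Here "determined" means up to relabelling and an error tending to zero.

## 2 Geometry of the unidentifiable space

Let $Y_1,Y_2,Y_3$ have $m,r,n$ states, where $2\le r\le m\le n$. We write $|x|$ for the Euclidean norm and $\|x\|_1$ for the sum of the absolute values of the entries.

The generating network has hidden margin $\pi$, with all $\pi_j>0$, and conditional distributions $f_j=p(Y_1\mid Y_2=j)$ and $g_j=p(Y_3\mid Y_2=j)$. These $2r$ vectors are independent and Dirichlet$(\alpha,\dots,\alpha)$. Put
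$$\theta_j^*=\pi_jf_jg_j^T,\qquad P=\sum_j\theta_j^*.$$

**Definition 1** An *explanation* of $P$ is a list $\theta=(\theta_1,\dots,\theta_r)$ of nonnegative matrices of rank at most one with sum $P$. The *unidentifiable space* $F$ is the set of explanations. An *alias* of $\theta$ is a permutation of the list. With $\rho$ ranging over permutations, set
$$R=\max_{\theta\in F}\min_\rho\sum_j\|\theta_j-\theta^*_{\rho(j)}\|_1,\qquad
R_\infty=\max_{\theta\in F}\min_\rho\max_j\frac{\|\theta_j-\theta^*_{\rho(j)}\|_1}{\pi_{\rho(j)}}.$$

The radius $R$ measures sensitivity to the prior. Take any prior on the $r$-state model whose support meets $F$. By consistency for the multinomial (Schwartz 1965) and compactness, the posterior concentrates on every neighbourhood of $F$ as the sample grows. Its limiting error about $(Y_1,Y_2,Y_3)$, up to relabelling, is therefore at most $R$. Priors concentrated near a farthest point of $F$ show that no smaller bound holds for all priors.

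Fix $\alpha>0$, $K\ge2+\alpha$ and $0<\eta<1$. The letters $c,C$ denote positive constants depending only on these, whose values may change. Call $\pi$ *balanced* if $1/(Kr)\le\pi_j\le K/r$ for all $j$, and put
$$\varepsilon_m=(r/m)^{1/\alpha},\qquad \varepsilon_n=(r/n)^{1/\alpha}.$$
**Each theorem holds on an event of probability at least $1-\eta$ that does not depend on $\pi$.** In particular $\pi$ may itself be random.

**Theorem 1** *(a) For every positive $\pi$ and every $\theta\in F$ there is a map $\rho$ of the hidden states into themselves such that*
$$\sum_l\Big\|\theta_l^*-\sum_{j:\rho(j)=l}\theta_j\Big\|_1\le C\varepsilon_m.$$
*(b) If $\pi$ is balanced, then $c\varepsilon_n\le R\le C\varepsilon_m$.*

A small total error can still be concentrated on one state.

**Theorem 2** *Let $\pi$ be balanced. Then $R_\infty\le Cr\varepsilon_m$. If also $r\ge C$ and $n\le r^K$, then*
$$R_\infty\ge c\min(r\varepsilon_n,r^{1/10}).$$
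*Under the same conditions, for every state $l$ some explanation has $\theta_l=\pi_lf_l(g_l+T\bar g)^T$, where $\bar g$ is a mixture of the other $g_j$ and $T\ge c\min(r\varepsilon_n,r^{1/10})$.*

Suppose $n=O(m)$ and $\pi$ is balanced. Then $R\to0$ in probability if and only if $m/r\to\infty$, and $R_\infty\to0$ in probability if and only if $m/r^{1+\alpha}\to\infty$. For bounded $r$, necessity in the second statement follows from $R_\infty\ge R$.

**Theorem 3** *Let $\pi$ be balanced and $r\ge C$.*

*(a) If $n\le c\,r^{1+\alpha}/(\log r)^\alpha$, the aliases joined to $\theta^*$ by a path in $F$ are exactly those given by even permutations.*

*(b) If $m\ge C\,r^{1+\alpha}/(\log r)^\alpha$, then $F$ is the disjoint union of the $r!$ relabellings of one closed set. No explanation is joined to another of its aliases.*

In case (a), no closed subset of $F$ contains exactly one alias of each explanation, since its relabellings would disconnect the path. Thus no labelling rule, by order restrictions or otherwise, is continuous on $F$.

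## 3 Two reparametrisations

Let $a$ be a gamma variable with shape $\alpha$ and mean one. Let $A$ ($m\times r$) and $B$ ($n\times r$) have independent entries distributed as $a$, with columns $A_j,B_j$. We may take $f_j=A_j/\|A_j\|_1$ and $g_j=B_j/\|B_j\|_1$. Then
$$\theta_j^*=\frac{\lambda_jA_jB_j^T}{mn},\qquad \lambda_j=\frac{mn\,\pi_j}{\|A_j\|_1\|B_j\|_1}.$$
Almost surely all square submatrices of $A$ and $B$ are nonsingular.

We shall intersect a bounded number of events, each with failure probability a small fraction of $\eta$. The first (see A1) is
$$c\le\frac{\|A_j\|_1}m,\frac{\|B_j\|_1}n\le C,\qquad \|f_j-f_l\|_1,\ \|g_j-g_l\|_1\ge c\quad(j\ne l).\tag{1}$$
Hence $c\pi_j\le\lambda_j\le C\pi_j$.

*Coordinates on the whole space.* The following lemma, proved in A2, describes the nonnegative vectors in the column spaces. The constant $\kappa\in(0,1)$ depends only on $\alpha$. We write $e_l$ for a coordinate vector and $q_S$ for the restriction of $q$ to $S$.

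**Lemma 1** *Let $m\ge Cr$ and $\tau=(r/m)^{1/2}$. With probability at least $1-\eta$, every $q\ne0$ with $Aq\ge0$ or $Bq\ge0$ has $\mathbf 1\cdot q>0$. After scaling to $\mathbf 1\cdot q=1$, it satisfies the following.*

*(i) If $S,S_1,\dots,S_s$ are disjoint, $q_S\ge0$, $0<x<1$ and $\Pr(a\le x)^{|S|}\kappa^{s+1}\ge\tau$, then*
$$(1-x)\sum_{l\in S}q(l)+\kappa\sum_t|q_{S_t}|\le1.$$

*(ii) $|q|\le1/\kappa$, and every coordinate is at least $-\zeta$, where $\zeta=C/\log(1/\tau)$.*

*(iii) If $s\ge1$ and $\kappa^{s+1}\ge\tau$, the coordinates other than the $s$ largest in modulus have sum of squares at most $2/(\kappa^2s)$.*

*(iv) $1-|q|^2\ge c\min_l|q-e_l|-C\varepsilon_m$.*

Since $P$ has rank $r$, the factors of any explanation are bases of its column and row spaces. On the event of the lemma we can therefore write, uniquely,
$$\theta_j=\frac{\omega_j(Aq_j)(Bp_j)^T}{mn},\qquad \sum_j\omega_jq_jp_j^T=\Lambda:=\operatorname{diag}(\lambda),\tag{2}$$
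where $\omega_j>0$, $Aq_j\ge0$, $Bp_j\ge0$ and $\mathbf1\cdot q_j=\mathbf1\cdot p_j=1$. The trace of $\Lambda$ equals the sum of its entries, so
$$\sum_j\omega_j(1-q_j\cdot p_j)=0,\qquad\sum_j\omega_j=\sum_l\lambda_l\le C.\tag{3}$$
As all the matrices involved are square, (2) also gives
$$\omega_j\,p_{j'}^T\Lambda^{-1}q_j=1\{j=j'\}.\tag{4}$$

*A linear slice.* Take disjoint sets of states $I,J$ and a matrix $W$ indexed by $J\times I$. Put
$$A_j'=\lambda_jA_j+\sum_{l\in J}W_{lj}A_l\quad(j\in I),\qquad B_l'=\lambda_lB_l-\sum_{j\in I}W_{lj}B_j\quad(l\in J).\tag{5}$$
Replace $\theta_j^*$ by $A_j'B_j^T/(mn)$ for $j\in I$, and $\theta_l^*$ by $A_l(B_l')^T/(mn)$ for $l\in J$. The terms in $W$ cancel in the sum. Hence the matrices $W$ for which (5) is nonnegative form a convex polyhedron of explanations, with $\theta^*$ at $W=0$.

**Example 1** For $r=2$, $I=\{1\}$ and $J=\{2\}$, the slice is the interval
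$$-\lambda_1\min_i\frac{A_{i1}}{A_{i2}}\le W\le\lambda_2\min_i\frac{B_{i2}}{B_{i1}}.$$
Its endpoints are degenerate explanations of the kind found by Settimi and Smith. Its length is of order $m^{-1/\alpha}$ in probability, which shows how the Dirichlet tail enters. □

## 4 The regimes of unidentifiability

### 4.1 Collapse of the ridge

We prove the upper bounds in Theorems 1 and 2. The use of (3) is a quantitative counterpart of the second-order cone argument of Huang, Sidiropoulos and Swami (2014). Distances between joint distributions are at most 2, so we may assume $m\ge Cr$.

Choose $\rho(j)$ to minimise $d_j=|q_j-e_{\rho(j)}|+|p_j-e_{\rho(j)}|$. By Lemma 1(ii), $d_j\le C$. By (iv),
$$2(1-q_j\cdot p_j)=(1-|q_j|^2)+(1-|p_j|^2)+|q_j-p_j|^2\ge cd_j-C\varepsilon_m.$$
This is immediate if $q_j$ and $p_j$ have the same nearest coordinate vector. Otherwise either their distances to the nearest ones sum to at least $1/2$, or $|q_j-p_j|\ge1/2$, and $d_j\le C$ suffices. Now (3) gives
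$$\sum_j\omega_jd_j\le C\varepsilon_m.\tag{6}$$
By Cauchy–Schwarz, $\sum_l|q_j(l)p_j(l)-1\{l=\rho(j)\}|\le Cd_j$. The diagonal of (2) therefore gives
$$\sum_l\Big|\lambda_l-\sum_{j:\rho(j)=l}\omega_j\Big|\le C\varepsilon_m.\tag{7}$$
By (12) in A1 and Markov's inequality, we may assume $\|Aw\|_1\le Cm|w|$ and $\|Bw\|_1\le Cn|w|$ whenever $\mathbf1\cdot w=0$. With (1), this puts $\theta_j$ within $C\omega_jd_j$ of $\omega_jA_{\rho(j)}B_{\rho(j)}^T/(mn)$. Theorem 1(a) follows from (6) and (7).

Let $\pi$ be balanced, and let $c_0$ be a small constant. If $\rho(j)=\rho(j')=l$ and $d_j,d_{j'}\le c_0$, then
$$p_{j'}^T\Lambda^{-1}q_j\ge\lambda_l^{-1}-Cc_0r>0,$$
so $j=j'$ by (4). Thus $\rho$ is injective on $\{j:d_j\le c_0\}$. Redefine it on the remaining states to obtain a permutation. Each $d_j$ grows by at most a constant factor, so (6) and (7) still hold. Hence $R\le C\varepsilon_m$ and $R_\infty\le KrR\le Cr\varepsilon_m$. □

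### 4.2 Degenerate explanations

We prove the lower bound in Theorem 1 by showing that a vertex of a slice is far from $\theta^*$. Take $|I|=|J|=k=\max(1,\lfloor c_0r\rfloor)$ with $c_0$ small, and write $[w]=|w|+|\mathbf1\cdot w|$.

Apart from its factor $\lambda$, each vector in (5) has the form $b+Hw$. Here $b$ is a gamma column of length $n'\in\{m,n\}$. The matrix $H$, independent of $b$, consists of the columns $J$ of $A$ or the columns $I$ of $B$. By (12), or by (1) when $k=1$, we may assume for both choices of $H$ that
$$\|Hw\|_1\ge cn'[w]\quad\text{for all }w.\tag{8}$$

Let $s=\lceil k/4\rceil$ and $\sigma=c_1\varepsilon_n$. Suppose that $[w]\le\sigma$ and $b+Hw$ vanishes on a set $S$ of $s$ rows. Writing $h_i$ for the rows of $H$,
$$\sum_{i\in S}b_i\le\sigma\Big(s+\Big|\sum_{i\in S}(h_i-\mathbf1)\Big|\Big).$$
Fix a $1/2$-net of the unit sphere with at most $5^k$ points. For some $u$ in it,
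$$\sum_{i\in S}\{1+2u\cdot(h_i-\mathbf1)-b_i/\sigma\}\ge0.$$
The gamma moment generating function gives $Ee^{\alpha u\cdot(h_i-\mathbf1)/2}\le C$ and $Ee^{-\alpha b_i/(4\sigma)}\le C\sigma^\alpha$. By Markov's inequality, such $S$ and $u$ exist with probability at most
$$5^k\binom ns(C\sigma^\alpha)^s\le(Cc_1^\alpha)^s,$$
since $k\le4s$ and $r\le Cs$. There are $2k\le8s$ columns $b$. For small $c_1$ we may therefore assume that, in each of them, $s$ zeros force $[w]>\sigma$.

The slice is a nonempty polyhedron in $\mathbb R^{k^2}$ containing no line. At a vertex, the vectors (5) have at least $k^2$ zeros in total. Each has at most $k$ zeros, because all square submatrices are nonsingular. Hence at least $k/2$ of them have $s$ or more zeros. For these states, (8) gives $\|\theta_j-\theta_j^*\|_1\ge c\varepsilon_n/r$.

It remains to allow for relabelling. For probability vectors $f,f'$ and $M,M'\ge0$,
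$$\|Mf-M'f'\|_1\ge\tfrac12\max(M,M')\|f-f'\|_1,\tag{9}$$
by the triangle inequality and $|M-M'|\le\|Mf-M'f'\|_1$. In the slice every state retains one of $f_j,g_j$. Taking that margin, (1) and (9) give $\|\theta_j-\theta_l^*\|_1\ge c/r$ for $l\ne j$. Every matching therefore costs at least $(k/2)c\varepsilon_n/r$, and $R\ge c\varepsilon_n$. □

### 4.3 Moving one state and joining the aliases

The next result lets a constant fraction of the states each pass a small amount of probability to a prescribed state. It is proved in A3.

**Proposition 1** *Let $r\ge C$, $n\le r^K$ and $\delta_0=c\min(\varepsilon_n,r^{-9/10})$. Let $U$ be a fixed set of at most three states. There are a nonrandom partition $I\cup J$ of the states, with $U\subset J$, and a nonrandom set $D_0\subset I$ of size $\lfloor r/20\rfloor$ with the following property. With probability at least $1-Cr^{-3}$, some $W$ satisfies*
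$$A_j+\sum_lW_{lj}A_l\ge0\quad(j\in I),\qquad B_l-\sum_jW_{lj}B_j\ge0\quad(l\in J),$$
*and $W_{lj}=-\delta_01\{j\in D_0\}$ for all $l\in U$.*

Apply this to all singletons and all triples $\{1,2,l\}$. Since $n\le r^K$, gamma tail bounds also let us assume that all entries of $B$ are at most $C\log r$, and that all entries of each sum $\sum_{j\in D_0}B_j$ are at least $cr$. The total failure probability tends to zero with $r$.

Let $\lambda_{\min}=\min_j\lambda_j$. The matrix $\lambda_{\min}W$ lies in the slice. It gives an explanation $\theta'$, joined to $\theta^*$ by a segment, in which
$$B_l'=\lambda_lB_l+h\quad(l\in U),\qquad h=\lambda_{\min}\delta_0\sum_{j\in D_0}B_j\ge c\lambda_{\min}r\delta_0\mathbf1.$$

**Proof of Theorem 2.** For $U=\{l\}$, the matrix $\theta_l'$ has the stated form with $T\ge cr\delta_0$. Its relative distance from $\theta_l^*$ is $T$. By (1) and (9), its relative distance from any other $\theta_j^*$ is at least $c(1+T)$. □

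**Proof of Theorem 3(a).** Let $U$ be a triple. The hypothesis makes $r\delta_0$ as large a multiple of $\log r$ as we need. Let $\Pi$ be a cyclic permutation matrix of order three, and put $Q_t=(1-t)\mathrm{Id}+t\Pi$ for $0\le t\le1$. This matrix is normal and doubly stochastic, and its eigenvalues have modulus at least $1/2$.

In $\theta'$, replace the two blocks of three columns $A_U,B_U'$ by
$$A_UQ_t,\qquad B_U'Q_t^{-T}=B_U\Lambda_UQ_t^{-T}+h\mathbf1^T.$$
Their product is unchanged and the first is nonnegative. The second is nonnegative because the entries of $B_U\Lambda_UQ_t^{-T}$ have modulus at most $C\lambda_{\min}\log r$. This joins $\theta'$ to its cyclic relabelling. Following the relabelled segment back then joins $\theta^*$ to its cyclic relabelling.

The permutations preserving the path component of $\theta^*$ form a group, and the cycles $(1\,2\,l)$ generate all even permutations. Odd permutations are excluded, because the distributions $p(Y_1\mid Y_2=j)$ form a basis of the column space of $P$ whose orientation is constant along a path. □

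### 4.4 Separating the aliases

**Proof of Theorem 3(b).** Individual states may still move far in this range, so the bound on $R_\infty$ is not enough. We use the matrix
$$M_{lj}=\omega_jq_j(l)p_j(l)/\lambda_l.$$
It depends continuously on $\theta$, and relabelling permutes its columns. Its rows and columns sum to one by (2) and (4). We show that it always rounds to a permutation matrix.

Relabel $\theta$ so that the permutation of Section 4.1 is the identity. Multiply all $\lambda_j$ and $\omega_j$ by $r$, and put $\beta=1+r\varepsilon_m$. Then $c\le\lambda_j\le C$, and (6) and (7) read
$$\sum_j\omega_jd_j\le C\beta,\qquad\sum_j|\omega_j-\lambda_j|\le C\beta.$$
In particular $\omega_j\le C\beta$. The hypothesis gives $\beta\le c_1\log r$, with $c_1$ as small as we wish. It also gives $\tau\le r^{-\alpha/3}$ and $\zeta\le C/\log r$.

Put $x=r^{-1/6}$ and $s=\lfloor c_2\log r\rfloor$, with $c_2$ small enough that $\Pr(a\le x)\kappa^{2s+1}\ge\tau$. For every set $V$ of at most $2s$ states,
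$$\sum_{l\in V\setminus\{j\}}\big(|q_j(l)|+|p_j(l)|\big)\le C(d_j+x).\tag{10}$$
For $q_j$, this follows from Lemma 1(i) with singleton blocks. Take $S=\{j\}$ if $q_j(j)\ge0$. Otherwise $d_j\ge1$, and we take $S=\emptyset$. The same argument applies to $p_j$.

Define
$$v_l=\sum_{j:d_j>x}\omega_j\big(|q_j(l)|+|p_j(l)|\big).$$
By (10), $\sum_{l\in V}v_l\le C\sum_{j\in V}\omega_j+C\beta\le C(s+\beta)$.

For $l\ne l'$, the numbers $\omega_jq_j(l)p_j(l')$ sum to zero over $j$. The modulus of each is therefore at most the sum of their negative parts. States with $d_j>x$ contribute at most $\zeta(v_l+v_{l'})$ to that sum, by Lemma 1(ii). A state with $d_j\le x$ contributes at most $\omega_jd_jx$ if $j\notin\{l,l'\}$, and at most $C\omega_jx$ otherwise. Thus, for every $j$,
$$\omega_j|q_j(l)p_j(l')|\le\zeta(v_l+v_{l'})+Cx\beta.$$

Fix $j$ and put $z_l=\omega_j|q_j(l)p_j(l)|$. Multiplying the last bound by the one with $l,l'$ exchanged gives
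$$\min(z_l,z_{l'})\le\zeta(v_l+v_{l'})+Cx\beta.$$
Let $V$ index the $s$ largest coordinates in modulus of $q_j$, together with those of $p_j$. Order $V$ by decreasing $z_l$, with first element $l^*$, and sum the inequality over consecutive pairs. Outside $V$, use Lemma 1(iii) and Cauchy–Schwarz. We obtain
$$\sum_{l\ne l^*}|M_{lj}|\le C\{\zeta(s+\beta)+sx\beta+\beta/s\}.$$
Choose $c_2$ small, then $c_1$ small, then $r$ large. The right side is then at most $1/4$. Each column of $M$ thus has one entry at least $3/4$, and its other entries are at most $1/4$.

The negative entries in row $l$ have total modulus at most
$$C\zeta\sum_j\omega_j\big(|q_j(l)|+|p_j(l)|\big)\le C\zeta\beta<\tfrac12.$$
So no row has two entries of at least $3/4$, and the large entries define a permutation. This permutation is locally constant on $F$, and its $r!$ level sets are relabellings of one another. □

## 5 Conclusions

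For Dirichlet distributed networks, the ridge keeps its dimension as the table grows, but it shrinks. Once both observed variables have many more states than the hidden one, the prior has little limiting influence on the joint distribution, provided the hidden margin is balanced. The exponent in the rate is set by the Dirichlet tail. A statement about one particular hidden state needs a much larger table, and so does a continuous resolution of aliasing.

The upper and lower bounds match in order only when $m$ and $n$ are comparable, and we have not found the constants. The results concern the population table, fitted with the correct number of hidden states. They give neither a sample size nor an algorithm. We also do not claim that the $r!$ pieces in Theorem 3(b) are connected.

## Appendix

### A1 Probabilistic tools

The first three facts are standard (see Boucheron, Lugosi and Massart 2013). The fourth is in Blumer et al. (1989).

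- **Rosenthal.** For independent centred $X_i$ and $p\ge2$, $E|\sum X_i|^p\le C_p\{(\sum EX_i^2)^{p/2}+\sum E|X_i|^p\}$.
- **Chernoff.** For independent $X_i\in[0,b]$ with total mean at most $\mu$, and $u\ge\mu$, $\Pr(\sum X_i\ge u)\le(e\mu/u)^{u/b}$.
- **Symmetrisation and contraction.** For i.i.d. vectors $X_1,\dots,X_k$ and a 1-Lipschitz $\psi$, let $Z=\sup_{y\in\mathcal Y}\sum_s\{E\psi(y\cdot X_s)-\psi(y\cdot X_s)\}$. Then $EZ\le2E\sup_{y\in\mathcal Y}\sum_s\pm\, y\cdot X_s$, with independent random signs. If $0\le\psi\le1$, then $\Pr(Z>EZ+u)\le e^{-2u^2/k}$.
- **Nets.** With probability at least $1-\delta$, an i.i.d. sample in $\mathbb R^r$ of size at least $C\tau^{-1}\{r\log(2/\tau)+\log(1/\delta)\}$ meets every open half-space of probability at least $\tau$.

The gamma law satisfies $\Pr(a\le x)\le Cx^\alpha$ for all $x>0$, with a matching lower bound for $x\le1$. Also $\Pr(a>x)\ge e^{-Cx}$ for $x\ge1$.

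Let $\mathbf a$ be a vector of independent copies of $a$, and put $X=(\mathbf a-\mathbf1)\cdot w$. Then $EX^2=|w|^2/\alpha$ and $EX^4\le C|w|^4$. Hölder's inequality gives $EX_-=E|X|/2\ge c|w|$. The Paley–Zygmund inequality for $X_-$ then gives $\kappa=\kappa(\alpha)\in(0,1)$ such that
$$\Pr\{(\mathbf a-\mathbf1)\cdot w\le-\kappa|w|\}\ge\kappa.\tag{11}$$
These moment bounds and $E|\mathbf a\cdot w|\ge|\mathbf1\cdot w|$ show that $c[w]\le E|\mathbf a\cdot w|\le C[w]$. For a gamma matrix $H$ of size $n'\times k$, symmetrisation and contraction with $\psi(x)=\pm|x|$ give
$$E\sup_{[w]\le1}\Big|\frac{\|Hw\|_1}{n'}-E|\mathbf a\cdot w|\Big|\le C\sqrt{k/n'}.\tag{12}$$

To obtain (1), consider the averages over $i$ of $A_{ij}$ and of $|A_{ij}-A_{il}|$. By Rosenthal's inequality, each deviates from its mean by a fixed amount with probability $O(m^{-3})$. There are $O(m^2)$ of them, so the assertions about $A$ hold for large $m$. The finitely many remaining sizes follow from almost sure positivity. The argument for $B$ is the same.

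### A2 Proof of Lemma 1

We treat $A$. For $B$, use its first $m$ rows. By the net theorem we may assume that the rows meet every open half-space of probability at least $\tau$.

For a large constant $C_1$, with $m/r$ large enough that $C_1\varepsilon_m\le1$, binomial tail bounds show that for each $l$ there are at least $cC_1^\alpha r$ rows with $A_{il}\le C_1\varepsilon_m$. Their other coordinates are independent of this selection. Applying the net theorem with $\delta$ a small multiple of $\eta/r$, we may assume that for each $l$ those coordinates meet every open half-space of probability at least $\kappa$.

(i) We use the blocking device of Montgomery-Smith (1990). By (11) and independence, the following hold together with probability at least $\tau$: $a_l\le x$ on $S$; the centred sum over each $S_t$ is at most $-\kappa|q_{S_t}|$; and the centred sum over the remaining coordinates is at most zero. On this event
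$$\mathbf a\cdot q\le\mathbf1\cdot q-(1-x)\sum_{l\in S}q(l)-\kappa\sum_t|q_{S_t}|.$$
No row lies in $\{\mathbf a\cdot q<0\}$, so the right side is nonnegative. A single block gives $\mathbf1\cdot q\ge\kappa|q|>0$, which justifies the scaling.

(ii) The norm bound has just been shown. Suppose $q(l)<0$. Then $\mathbf a\cdot q<0$ whenever $a_l>1+1/|q(l)|$ and the remaining centred sum is nonpositive. Hence $\kappa e^{-C(1+1/|q(l)|)}<\tau$, which gives $|q(l)|\le\zeta$.

(iii) Singleton blocks show that all coordinates outside the $s$ largest have modulus at most $1/(\kappa s)$. If their squares summed to more than $2/(\kappa^2s)$, we could greedily form $s$ disjoint blocks, each with squared norm in $\big((\kappa s)^{-2},2(\kappa s)^{-2}\big]$. This contradicts (i).

(iv) Let $q(l)$ be the largest coordinate. Apply (i) with $S$ the nonnegative coordinates among the $s$ largest in modulus. Together with (ii) and (iii), this gives
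$$|q|^2\le\frac{q(l)_+}{1-x}+s\zeta^2+\frac2{\kappa^2s}\le q(l)_++\gamma.$$
Here $\gamma>0$ is any prescribed constant: choose $s$ large and $x$ small, and then $m/r$ large. If $q(l)\le1-2\gamma$, then $1-|q|^2\ge\gamma$, which suffices because $q$ is bounded.

Otherwise put $w=q-q(l)e_l$ and $\mu=\mathbf1\cdot w=1-q(l)$. The last display gives $|\mu|\le2\gamma$ and $|w|^2\le3\gamma$. For small $\gamma$, therefore, $d=|q-e_l|\le\kappa/2$.

Every row with $A_{il}\le C_1\varepsilon_m$ satisfies $\mathbf a\cdot w\ge-2C_1\varepsilon_m$. The second net property and (11) force
$$\mu\ge\kappa|w|-2C_1\varepsilon_m.$$
In particular $\mu\ge|\mu|-4C_1\varepsilon_m$. Adding these inequalities gives $2\mu\ge\kappa d-6C_1\varepsilon_m$. Hence
$$1-|q|^2=2\mu-d^2\ge\kappa d/2-6C_1\varepsilon_m.\qquad\square$$

### A3 Proof of Proposition 1

The prescribed entries of $W$ make some probabilities negative. We repair these using new states, which suffer smaller damage in turn. Repair in rounds with fresh variables follows an idea of Kim and Roche (1998).

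Put
$$N=\max(n,r^{1+9\alpha/10}),\qquad\varepsilon=(r/N)^{1/\alpha}=\min(\varepsilon_n,r^{-9/10}),\qquad L=(\log r)^2.$$

**Lemma 2** *Let $b$ be a gamma column of length at most $N$. Let $G$ be an independent matrix with $k$ columns and independent entries, each the difference of two independent copies of $a$. With probability at least $1-Ck^{-5}$, for every $z$ with $|z|\le c(k/N)^{1/\alpha}\sqrt k$ there is a $u$ such that*
$$b/2+Gu\ge z,\qquad\|u\|_\infty\le C|z|/k.$$

**Proof.** We use the small-ball method of Mendelson (2015). Put $\gamma=\kappa^2/6$, $\sigma=c_1(k/N)^{1/\alpha}$ and $X=k^{-1/2}\sum_sG_s$. The variables $E_X(X_i-b_i/(2\sigma))_+^2$ are independent, with $p$th moments at most $C_p\sigma^\alpha$. For small $c_1$ their sum has mean at most $\gamma^2k/2$. By Rosenthal's inequality it is at most $\gamma^2k$, except with probability $Ck^{-5}$.

Fix such a $b$ and let
$$\mathcal Y=\{y\ge0:|y|=1,\ y\cdot b/(2\sigma)\le\gamma\sqrt k\}.$$
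On $\mathcal Y$ we have $y\cdot X\le|(X-b/(2\sigma))_+|+\gamma\sqrt k$. Hence $E\sup_{\mathcal Y}y\cdot X\le2\gamma\sqrt k$.

Take $\psi(x)=\min(|x|,1)$. By (11), $E\psi(y\cdot G_s)\ge6\gamma$ for every unit $y$. Since the $G_s$ are symmetric, the variable $Z$ of A1 has mean at most $4\gamma k$. It is at most $5\gamma k$ except with probability $e^{-2\gamma^2k}$. In that case $\|G^Ty\|_1\ge\gamma k$ on $\mathcal Y$, and so every unit $y\ge0$ satisfies
$$y\cdot b/2+\sigma k^{-1/2}\|G^Ty\|_1\ge\gamma\sigma\sqrt k.$$
By convex separation, each $z$ of norm $\gamma\sigma\sqrt k$ admits a solution with $\|u\|_\infty\le\sigma/\sqrt k$. Since $b\ge0$, both $z$ and $u$ can be scaled down. □

Call a vector $y$ *tame* if
$$\|y\|_\infty\le C\sqrt r,\qquad\sum_{|y_i|>L}y_i^2\le rL^2,\qquad\sum_i|y_i|^{2+\alpha}\le CN.$$

**Lemma 3** *Let $H$ be a gamma matrix with at most $n\le r^K$ rows and at most $r$ columns. With probability at least $1-Cr^{-4}$, every $Hw$ with $\mathbf1\cdot w=0$ and $|w|\le1$ is tame. So is a prescribed sum of at most three columns.*

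**Proof.** Put $\tilde H=H-\mathbf1\mathbf1^T$, so that $Hw=\tilde Hw$. By Rosenthal's inequality with large $p$, we may assume that all rows of $\tilde H$ have norm at most $C\sqrt r$. This gives the first condition.

We may also assume that all entries are at most $C\log r$. Conditionally on this last event alone, the entries of $\tilde H$ are independent and bounded, with means $O(1/r)$. Apply Hoeffding's inequality, with a union bound over row sets and two $1/4$-nets, in all at most $(n+1)^r81^r$ choices. It shows that every submatrix with at most $r$ rows has squared operator norm at most $Cr(\log r)^3<rL^2$. Hence fewer than $r$ coordinates of $y=\tilde Hw$ exceed $L$ in modulus, and the second condition follows.

Those coordinates contribute at most $Cr^{1+\alpha/2}L^2\le N$ to the third sum. For fixed $w$, Chernoff's bound gives $\sum_i\min(|y_i|,L)^{2+\alpha}\le CN$, except with probability $\exp(-N/L^{2+\alpha})$. Since $N\ge r^{1+9\alpha/10}$, this survives a union bound over a net of mesh $r^{-C}$ and size $e^{O(r\log r)}$. The row bound extends it to all $w$.

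A sum of at most three columns has all its entries below $L$, and the same Chernoff bound applies to it. □

*Deficits.* Let $y$ be a fixed tame vector, $0<\delta\le\varepsilon$, and $b$ a gamma column. Define the deficit $z=(\delta|y|-b/2)_+$ coordinatewise. The $z_i^2$ are independent, with
$$z_i^2\le\delta^2y_i^2,\qquad Ez_i^2\le C\delta^{2+\alpha}|y_i|^{2+\alpha}.$$
Thus $E|z|^2\le C\delta^2r(\delta/\varepsilon)^\alpha$. Consider at most $r$ such deficits $z^{(j)}$, formed from independent columns. Except with probability $Cr^{-3}$,
$$\max_j|z^{(j)}|^2\le C\delta^2r,\qquad\sum_j|z^{(j)}|^2\le C\delta^2r\{r(\delta/\varepsilon)^\alpha+\log r\}.\tag{13}$$

The second bound is Chernoff's, for terms at most $C\delta^2r$. For the first, split the coordinates. Those with $|y_i|\le L$ give terms at most $\delta^2L^2$, and hence failure probability at most $e^{-r/L^2}$. The others give terms at most $C\delta^2r$, with total mean at most
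$$C\delta^{2+\alpha}r^{1+\alpha/2}L^2\le C\delta^2r\cdot r^{-2\alpha/5}L^2.$$
Chernoff's bound at a large constant multiple of $\delta^2r$ then has failure probability at most $r^{-4}$.

*The construction.* Call $A_j$ ($j\in I$) and $B_l$ ($l\in J$) the *own* columns of their states. Call $A_l$ ($l\in J$) and $B_j$ ($j\in I$) the *carriers*. Each inequality of the proposition says that an own column plus a combination of carriers is nonnegative.

For a large constant $t_0$, put
$$k_t=\lfloor2^{-t}r/20\rfloor,\qquad\delta_t=2^{-(t+t_0)^2}\varepsilon,\qquad0\le t\le t_*=\lceil C\sqrt{\log r}\rceil.$$
For large $r$, all $k_t\ge r^{9/10}$. Choose in advance disjoint sets $D_0,\dots,D_{t_*}$ outside $U$. The set $D_0\subset I$ has $k_0$ states, and $D_{t+1}$ has $3k_t$ states in each of $I$ and $J$. There are enough states for this, and $|D_t|\le Ck_t$. Unused states are put in $I$ and receive zero weights.

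Start with the prescribed entries of $W$ and all others zero. We maintain the following before round $t$.

- The inequalities hold for all states outside $D_t$.
- Each own column in $D_t$ has been perturbed by $\delta_ty$ for some tame $y$.
- These perturbations depend only on the carriers and the own columns of $D_0,\dots,D_{t-1}$.

Assume Lemma 3 for both carrier matrices. The conditions then hold at $t=0$, with $y=-\sum_{l\in U}A_l$.

In round $t$, write $k=k_t$. The own columns of $D_t$ are independent of their perturbations, so (13) applies conditionally to their deficits. For large $t_0$,
$$C\delta_t\sqrt r\le c(k/N)^{1/\alpha}\sqrt k\quad\text{for all }t\le t_*,$$
so each deficit is within the range of Lemma 2.

Take $k$ predetermined pairs $(l_s,l_s')$ from $D_{t+1}\cap J$, and let $G$ have columns $A_{l_s}-A_{l_s'}$. For each $j\in D_t\cap I$, Lemma 2 supplies $u_j$ with $A_j/2+Gu_j\ge z^{(j)}$. Choose the solution of least Euclidean norm within the stated bound. The other half of $A_j$, added to its perturbation, is at least $-z^{(j)}$. Adding $Gu_j$ therefore makes the column nonnegative.

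For each of $k$ predetermined states $j\in D_{t+1}\cap I$, set $u_j=-k^{-1}\sum_{j'\in D_t\cap I}u_{j'}$. For both kinds of $j$, put
$$W_{l_sj}=u_j(s),\qquad W_{l_s'j}=-u_j(s).$$
This block of $W$ has zero row and column sums. Repair $D_t\cap J$ in the same way with the remaining $3k$ states of $D_{t+1}$, exchanging $A$ with $B$, $I$ with $J$, and $W$ with $-W^T$.

Each own column in $D_{t+1}$ is now perturbed by a combination of carriers whose coefficient vector $w$ sums to zero. By Cauchy–Schwarz, $|D_t|\le Ck$ and (13),
$$|w|^2\le\frac C{k^2}\sum_{j\in D_t}|z^{(j)}|^2\le C4^t\delta_t^2\Big\{2^{-\alpha(t+t_0)^2}+\frac{\log r}r\Big\}\le\delta_{t+1}^2.$$
The last step holds for large $t_0$ and then large $r$, because $\delta_{t+1}^2/\delta_t^2=2^{-4(t+t_0)-2}$ and $t\le t_*$. Lemma 3 restores the three conditions for round $t+1$.

After the last round, all entries of the remaining perturbations have modulus at most $C\delta_{t_*}\sqrt r$. The probability that some entry of an own column is smaller than this is at most $Crn(\delta_{t_*}\sqrt r)^\alpha$. This is at most $r^{-3}$ if the constant in $t_*$ is large. Outside that event, all the inequalities hold.

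Finally, Lemma 2 and the first bound of (13) are used for at most $r$ columns in total, each with failure probability $Cr^{-4}$. The second bound of (13) is used once per round, and a large constant makes its failure probability at most $r^{-4}$. The total is at most $Cr^{-3}$. □

## References

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Chen, Y., He, S., Yang, Y. and Liang, F. (2021). Learning topic models: identifiability and finite-sample analysis. arXiv:2110.04232.

Donoho, D. and Stodden, V. (2003). When does non-negative matrix factorization give a correct decomposition into parts? *NIPS* 16.

Huang, K., Sidiropoulos, N. D. and Swami, A. (2014). Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. *IEEE Trans. Signal Process.* 62.

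Javadi, H. and Montanari, A. (2020). Nonnegative matrix factorization via archetypal analysis. *J. Amer. Statist. Assoc.* 115.

Kim, J. H. and Roche, J. R. (1998). Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. System Sci.* 56.

Krone, R. and Kubjas, K. (2019). Uniqueness of nonnegative matrix factorizations by rigidity theory. arXiv:1902.02868.

Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.

Mond, D., Smith, J. and van Straten, D. (2003). Stochastic factorizations, sandwiched simplices and the topology of the space of explanations. *Proc. R. Soc. Lond. A* 459.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. verw. Gebiete* 4.

Settimi, R. and Smith, J. Q. (1998). On the geometry of Bayesian graphical models with hidden variables. *UAI* 14. arXiv:1301.7411.

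Yurochkin, M., Guha, A., Sun, Y. and Nguyen, X. (2019). Dirichlet simplex nest and geometric inference. arXiv:1905.11009.
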